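\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rob}{\mathcal{R}_{\rm ob}}
\newcommand{\Rad}{\mathcal{R}_{\rm ad}}
\newcommand{\Sob}{\mathcal{R}^{\rm sch}_{\rm ob}}
\newcommand{\Sad}{\mathcal{R}^{\rm sch}_{\rm ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The Price of Scheduled Exploration Against Classes of Expert Sequences under Partial Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard algorithms for partial bandit feedback learn which experts to trust from the data, but they explore on a schedule that is fixed before the game. We ask how much this costs when the schedule is the best possible one for the given class of expert sequences. Fix the number of experts. Against oblivious adversaries, we show that every class with minimax regret $R$ admits a schedule with regret $O(R^{6/5})$, and that the exponent $6/5$ is exact. With three experts, there is a class whose minimax regret is $\Theta(T^{5/9})$ and whose best schedule gives $\Theta(T^{2/3})$. These bounds contain no logarithms. Against adaptive adversaries, the gap collapses: for every class, some schedule is minimax optimal up to a factor $O(\log^{4/3}T)$. For classes that leave an expert unused in each round, we also determine the minimax regret against adaptive adversaries, up to such factors, by a weighted entropy of the class.
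\end{abstract}

\section{Introduction}
In partial monitoring \cite{piccolboni,cls06,bartok}, an action with a small loss need not be informative, so a learner may have to pay for its observations. The classical solution is forced exploration, where the learner leaves its preferred actions with a prescribed probability. It gives the optimal $T^{2/3}$ rate in hard partial monitoring games \cite{cls06,bartok} and on weakly observable feedback graphs \cite{alon}. Querying at a fixed rate is likewise minimax optimal in label efficient prediction \cite{cls05}. Data dependent queries are known to save labels on benign losses \cite{castro}, but the classical results suggest that a schedule suffices in the worst case.

Gokcesu and Gokcesu \cite{source} bring forced exploration to a general setting, with $M$ experts, adversarial observation probabilities and an arbitrary competition class of expert sequences. Their learning rate depends on the data, whereas their exploration rate is a fixed function of time. For a class of complexity $W$, they obtain regret $O(M^{1/3}W^{1/3}T^{2/3})$. This bound sees a class only through $W$. It leaves open whether a schedule, even one designed for the class at hand, can attain the minimax regret of that class.

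Under full feedback, the regret of an individual class of sequences has long been studied through its geometry \cite{cl99}. With costly observations, the closest results concern identification. Optimal sampling designs for agnostic active classification are studied in \cite{katz}. Maiti, Xu and Jamieson \cite{maiti} characterize nonadaptive $\varepsilon$-best arm identification in stochastic linear bandits, and construct an action set on which adaptive sampling is polynomially better. Our example follows their idea of combining many high dimensional pieces, so that finding the useful piece is cheaper than learning all of them. In our game, however, the losses are adversarial, the pieces arrive once in a fixed order, and the search is itself charged to the regret.

The power of the adversary also matters. For bandits with an unknown number of switches, optimal regret is impossible against adaptive adversaries \cite{marinov}. Zhang \cite{zhang} attains it up to logarithms against oblivious ones, by letting the gains of local tests pay for more aggressive learning. Our algorithm for the example shares this principle.

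In this work, we determine the price of a schedule. Against oblivious adversaries, it can raise the minimax regret from $R$ to order $R^{6/5}$ and no further (Theorems \ref{thm:upper} and \ref{thm:example}). Against adaptive adversaries, it costs at most a polylogarithmic factor in $T$ (Theorem \ref{thm:adaptive}). The comparisons hold for every class and lose no factor in $W$, which may be polynomial in $T$. To our knowledge, they are new even for the revealing action form of label efficient prediction.

\section{Problem Description}
There are $M\geq2$ experts, indexed by $[M]=\{1,\ldots,M\}$, and $T$ rounds. In round $t$, the adversary chooses losses $l_t\in[0,1]^M$ and, for each possible selection, a distribution for the set of revealed experts. Let $\mathcal{P}_t(m,m')$ be the probability that selecting $m'$ reveals $m$. As in \cite{source}, we require
\begin{align}
\sum_{m'}\mathcal{P}_t(m,m')=1\quad\text{for all }m.\label{eq:rows}
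\end{align}
The learner selects $i_t$, incurs $l_{t,i_t}$, and sees the revealed experts with their losses. Its \emph{view} consists of its past selections and observations. An \emph{oblivious} adversary makes all choices before the game, while an \emph{adaptive} one may use the view. Both may randomize. Our results hold whether or not $\mathcal{P}_t$ is disclosed.

A competition class is a known nonempty set $\cS\subseteq[M]^T$ of sequences $S=(s_1,\ldots,s_T)$. The expected regret is
\begin{align*}
\E\Big[\sum_{t=1}^Tl_{t,i_t}-\min_{S\in\cS}\sum_{t=1}^Tl_{t,s_t}\Big].
\end{align*}
We denote its minimax values against the two adversaries by $\Rob(\cS)$ and $\Rad(\cS)$.

Let $A_t\triangleq\{s_t:S\in\cS\}$. A learner is \emph{scheduled} if it selects expert $m$ with probability
\begin{align}
q_{t,m}=(1-\epsilon_t)p_{t,m}+\epsilon_t/M,\label{eq:mix}
\end{align}
where $\epsilon\in[0,1]^T$ is fixed before the game and $p_t$ is a distribution on $A_t$. The schedule may depend on $\cS$ in any way, and $p_t$ may depend on the past in any way. The minimax values over scheduled learners are $\Sob(\cS)$ and $\Sad(\cS)$.

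\begin{remark}
The algorithm of \cite{source}, with weights carried by the sequences of $\cS$, is scheduled for every choice of transition weights, learning rates and performance measures.
\end{remark}

We say that $\cS$ \emph{has a spare expert} if $A_t\neq[M]$ for every $t$. This is the essential case, because \eqref{eq:mix} imposes no restriction in a round with $A_t=[M]$.

\begin{example}\label{ex:reveal}
For such a class, fix $r_t\notin A_t$. Let selecting $r_t$ reveal every loss, and let the other selections reveal nothing. This satisfies \eqref{eq:rows}. We call a selection of $r_t$ a \emph{query}. Our lower bounds for classes with a spare expert use only this feedback, which may be announced in advance.
\end{example}

\section{The Framework}\label{sec:framework}
We first construct a scheduled learner that uses a class at several resolutions. It combines additive chaining \cite{cl99,gaillard}, the Prod update \cite{cms07} and a penalty for leaving the simplex, in the manner of \cite{cutkosky}.

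The inputs are a schedule $\epsilon$, rates $\eta_1,\ldots,\eta_J>0$ and maps $\pi_0,\ldots,\pi_J:\cS\to\prod_tA_t$, where $\pi_0$ has a constant value $S^\circ$. Each distinct pair $(a,b)=(\pi_jS,\pi_{j-1}S)$ defines a \emph{link} $v$ of level $j$ by
\begin{align*}
v_t=(e_{a_t}-e_{b_t})\one\{\epsilon_t\geq M\eta_j\},
\end{align*}
where $e_m$ is the $m$th unit vector. Let $n_j$ be the number of such pairs. Every link starts with weight $w_1(v)=1$. In round $t$, let $\bar v_{t,j}$ be the $w_t$-weighted average of $v_t$ over level $j$, and set
\begin{align*}
x_t=e_{s^\circ_t}+\sum_{j=1}^J\bar v_{t,j},\qquad p_t=\frac{x_t^+}{\|x_t^+\|_1},
\end{align*}
where $x^+$ is the coordinatewise positive part. The entries of $x_t$ sum to one and vanish outside $A_t$, so $p_t$ is a distribution on $A_t$.

With probability $\epsilon_t$, the learner \emph{explores} by selecting uniformly. Otherwise, it selects from $p_t$. It sets $\hat l_{t,m}=Ml_{t,m}/\epsilon_t$ if it explored and saw $m$, and $\hat l_{t,m}=0$ otherwise. By \eqref{eq:rows}, this estimate is unbiased whenever $\epsilon_t>0$. With $h_{t,m}=\one\{x_{t,m}<0\}$, the update at level $j$ is
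\begin{align*}
w_{t+1}(v)=w_t(v)\Big(1-\frac{\eta_j}{4}\ip{\hat l_t-h_t}{v_t}\Big).
\end{align*}

\section{Algorithm Design and Regret Bounds}
We begin by bounding the regret of the framework. We then show that a small minimax regret forces a class to have a geometry that the framework can exploit. Finally, we prove that the resulting exponent is attained, and we treat adaptive adversaries.

\subsection{Preliminaries}
We use the following notation.
\begin{enumerate}
\item $\log$ is the natural logarithm, $I(\cdot\,;\cdot)$ is mutual information and ${\rm kl}$ is the Bernoulli relative entropy.
\item $d_H(S,S')$ is the number of rounds with $s_t\neq s'_t$.
\item For a schedule $\epsilon$ and $\eta>0$,
\[d_\eta(S,S')\triangleq\sum_{t:s_t\neq s'_t}\min(1,M\eta/\epsilon_t),\]
where a positive number divided by zero is $\infty$.
\item $N(d,\tau)$ is the least number of closed $d$-balls of radius $\tau$, centered in $\cS$, that cover $\cS$.
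\item A set is \emph{$\tau$-separated} if its pairwise distances exceed $\tau$. A maximal such subset of $\cS$ has at least $N(d,\tau)$ elements.
\item The \emph{null environment} uses the feedback of Example \ref{ex:reveal}. Experts in $A_t$ have independent fair Bernoulli losses, and all other experts have loss $1$.
\end{enumerate}

\begin{proposition}\label{prop:basic}
If $|\cS|\geq2$, then $\Rob(\cS)\geq1/2$. Moreover, let $\cS'$ be the restriction of $\cS$ to the rounds with $A_t\neq[M]$. For either type of adversary,
\begin{align*}
\mathcal{R}(\cS')\leq\mathcal{R}(\cS),\quad
\mathcal{R}^{\rm sch}(\cS)\leq\mathcal{R}(\cS)+\mathcal{R}^{\rm sch}(\cS').
\end{align*}
\begin{proof}
Take a round in which two sequences differ. Give loss $0$ to one of their two experts at random and loss $1$ to all others. With zero losses in the remaining rounds, the regret is at least $1/2$.

Restricting to a set of rounds cannot increase $\mathcal{R}$, since a learner can simulate the missing rounds with zero losses. On the rounds with $A_t=[M]$, every learner is scheduled with $\epsilon_t=0$. Run a near optimal learner there and an independent scheduled learner on the other rounds. The regret against $\cS$ is at most the sum of the regrets against its two restrictions.
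\end{proof}
\end{proposition}

A class with one sequence has all four minimax values equal to zero, so we assume $|\cS|\geq2$ from now on. We also need a form of Fano's inequality without an additive constant.

\begin{proposition}\label{prop:fano}
If $S$ is uniform on $n$ points and can be guessed from $Y$ with probability at least $3/4$, then $\log n\leq6I(S;Y)$.
\begin{proof}
For $n\geq2$, data processing gives $I(S;Y)\geq{\rm kl}(3/4,1/n)$. This exceeds $0.13$ for $n=2$ and $\frac34\log n-0.57$ for $n\geq3$. Both values exceed $\frac16\log n$.
\end{proof}
\end{proposition}

\subsection{Analysis of the Framework}
Put $g_t\triangleq l_t-h_t\in[-1,1]^M$. We first analyze a single level.

\begin{lemma}\label{lem:level}
Against any adaptive adversary, the links of level $j$ satisfy
\begin{align*}
\E\max_v\Big[\sum_t\ip{g_t}{\bar v_{t,j}-v_t}-\sum_{t:v_t\neq0}\frac{3M\eta_j}{\epsilon_t}\Big]\leq\frac{8\log n_j}{\eta_j}.
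\end{align*}
\begin{proof}
Let $\alpha=\eta_j/4$ and $Z_t=\ip{\hat l_t-h_t}{v_t}$. Let $\E_t$ condition on the past and on the adversary's choice in round $t$. If $v_t\neq0$, then $\E_tZ_t=\ip{g_t}{v_t}$, $|Z_t|\leq2M/\epsilon_t$ and $\E_t|Z_t|\leq3$. Hence $|\alpha Z_t|\leq1/2$ and $\E_tZ_t^2\leq6M/\epsilon_t$. Define
\begin{align*}
\Phi(v)=-\log w_{T+1}(v)-\alpha\sum_t\ip{g_t}{v_t}-\sum_{t:v_t\neq0}\frac{12\alpha^2M}{\epsilon_t}.
\end{align*}
Since $(1-z)^{-1}\leq1+z+2z^2$ for $|z|\leq1/2$, successive conditioning gives $\E e^{\Phi(v)}\leq1$. Thus $\E\max_v\Phi(v)\leq\log n_j$.

Round $t$ multiplies the total weight of the level by $1-\alpha\ip{\hat l_t-h_t}{\bar v_{t,j}}$. Therefore, for every $v$,
\begin{align*}
\alpha\sum_t\ip{\hat l_t-h_t}{\bar v_{t,j}}\leq\log n_j-\log w_{T+1}(v).
\end{align*}
Substitute the definition of $\Phi(v)$, maximize over $v$, take expectations and divide by $\alpha$.
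\end{proof}
\end{lemma}

Next, we add the levels.

\begin{lemma}\label{lem:chain}
For any inputs of the framework,
\begin{align*}
&\Sad(\cS)\leq\sum_t\epsilon_t+\sum_{j=1}^J\frac{8\log n_j}{\eta_j}\\
&\quad+\max_{S\in\cS}\Big[2d_H(S,\pi_JS)+3\sum_{j=1}^Jd_{\eta_j}(\pi_jS,\pi_{j-1}S)\Big].
\end{align*}
\begin{proof}
Exploration costs at most $\sum_t\epsilon_t$. We have $\|x_t^+\|_1\geq1$, and $g_{t,m}x_{t,m}\geq0$ whenever $x_{t,m}<0$. So
\[\ip{l_t}{p_t}\leq\ip{l_t}{x_t^+}\leq\ip{g_t}{x_t}.\]
Also $l_{t,s_t}\geq g_{t,s_t}$. It remains to bound $\E\max_S\sum_t\ip{g_t}{x_t-e_{s_t}}$.

Telescope $e_{s_t}$ along $\pi_0S,\ldots,\pi_JS,S$. The last step costs at most $2d_H(S,\pi_JS)$. At level $j$, a disagreement with $\epsilon_t<M\eta_j$ is omitted from the link. It costs at most $2$ and has weight $1$ in $d_{\eta_j}$. Lemma \ref{lem:level} bounds the remaining terms.
\end{proof}
\end{lemma}

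\subsection{Bounding the Entropy and the Support}
In this subsection, $\cS$ has a spare expert, and we fix any learner with regret at most $R$ against oblivious adversaries. We write $K\triangleq4096R^3$.

For $S\in\cS$, a set of rounds $B$ and $0\leq\Delta\leq1/4$, let $\mathsf{E}(S,B,\Delta)$ be the null environment with the mean of $l_{t,s_t}$ lowered to $1/2-\Delta$ for $t\in B$. Comparing the learner with $S$ in this environment gives
\begin{align}
\Delta\,\E|\{t\in B:i_t\neq s_t\}|+\tfrac12\E[\text{queries}]\leq R.\label{eq:budget}
\end{align}
Both ${\rm kl}(\frac12,\frac12-\Delta)$ and ${\rm kl}(\frac12-\Delta,\frac12)$ are at most $4\Delta^2$. Let $P,P'$ be the laws of the final view in this environment and in the null environment, in either order. The chain rule gives
\begin{align}
{\rm KL}(P\|P')\leq4\Delta^2\,\E_P[\text{queries in }B].\label{eq:kl}
\end{align}

First, the class cannot contain many distant sequences.

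\begin{lemma}\label{lem:entropy}
For $\tau\geq32R$, we have $\log N(d_H,\tau)\leq K/\tau^2$.
\begin{proof}
Draw $S$ uniformly from a maximal $\tau$-separated set, and use $\mathsf{E}(S,[T],\Delta)$ with $\Delta=8R/\tau$. By \eqref{eq:budget} and Markov's inequality, the selections are within distance $\tau/2$ of $S$ with probability at least $3/4$. In that case, they identify $S$. The mutual information between $S$ and the view is at most the average divergence to the null law. By \eqref{eq:budget} and \eqref{eq:kl}, this is at most $8\Delta^2R$. Proposition \ref{prop:fano} gives the bound $3072R^3/\tau^2$.
\end{proof}
\end{lemma}

Second, the large disagreements cannot be spread over many rounds.

\begin{lemma}\label{lem:support}
Fix $S^0\in\cS$ and $\tau\geq32R$. There is a set $U$ of at most $K/\tau$ rounds such that every $S\in\cS$ differs from $S^0$ in at most $\tau$ rounds outside $U$.
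\begin{proof}
Start with $U$ empty. While some $S^j$ differs from $S^0$ on a set $B_j$ of more than $\tau$ rounds outside $U$, add $B_j$ to $U$. The sets $B_j$ are disjoint.

Put $\Delta_j=8R/|B_j|$. Consider the event that the learner agrees with $S^0$ on more than half of $B_j$. By \eqref{eq:budget}, its probability is at least $3/4$ in $\mathsf{E}(S^0,B_j,\Delta_j)$ and at most $1/4$ in $\mathsf{E}(S^j,B_j,\Delta_j)$. One of these laws is therefore at total variation distance at least $1/4$ from the null law.

Let $Q_j$ be the expected number of queries in $B_j$ in the null environment. Pinsker's inequality and \eqref{eq:kl} give $4\Delta_j^2Q_j\geq1/8$, i.e., $|B_j|^2\leq2048R^2Q_j$. By \eqref{eq:budget} with $\Delta=0$, we have $\sum_jQ_j\leq2R$. Hence $\tau|U|\leq\sum_j|B_j|^2\leq K$.
\end{proof}
\end{lemma}

\subsection{The Price of a Schedule}
We now explore at a constant rate on $U$ and nowhere else.

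\begin{theorem}\label{thm:upper}
There is a universal constant $c$ such that every competition class satisfies
\begin{align*}
\Sob(\cS)\leq c\,M^{1/5}\,\Rob(\cS)^{6/5}.
\end{align*}
If $\cS$ has a spare expert, the same bound holds for $\Sad(\cS)$.
\begin{proof}
Suppose first that $\cS$ has a spare expert. Take $R>\Rob(\cS)$ and set
\begin{align*}
\rho=32M^{1/5}R^{6/5},\qquad\varepsilon=\rho^2/K.
\end{align*}
Since $MR\geq1$, we have $\rho\geq32R$. Let $U$ be given by Lemma \ref{lem:support} with $\tau=\rho$. If $\varepsilon>1$, then $|U|<\rho$, and following $S^0$ has regret at most $2\rho$. Otherwise, let $\epsilon_t=\varepsilon\one\{t\in U\}$, so that $\sum_t\epsilon_t\leq\rho$.

Let $\tau_j=2^{J-j}\rho$, with $J$ large enough that $\tau_0\geq T$. To define $\pi_jS$, take the nearest center in a minimal Hamming cover of radius $\tau_j$, and overwrite it with $S^0$ outside $U$. Then $\pi_0$ is constant and $d_H(S,\pi_JS)\leq2\rho$. The sequences $\pi_jS$ and $\pi_{j-1}S$ differ in at most $3\tau_j$ rounds, all in $U$. Lemma \ref{lem:entropy} gives $\log n_j\leq2K/\tau_j^2$. With the best $\eta_j$, level $j$ therefore contributes at most
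\begin{align*}
\frac{16K}{\tau_j^2\eta_j}+\frac{9M\tau_j\eta_j}{\varepsilon}=24\sqrt{\frac{KM}{\tau_j\varepsilon}}
\end{align*}
to Lemma \ref{lem:chain}. These terms are geometric and sum to at most $82K\sqrt M\rho^{-3/2}\leq82\rho$. Thus $\Sad(\cS)\leq87\rho$, and we let $R$ decrease to $\Rob(\cS)$.

For a general class, apply this result to $\cS'$ in Proposition \ref{prop:basic}, and use $\Rob(\cS)\leq M^{1/5}\Rob(\cS)^{6/5}$.
\end{proof}
\end{theorem}

\subsection{Attaining the Exponent $6/5$}
Let $M=3$ and $T=L^9$ for an integer $L\geq2$. Divide the rounds into $L^3$ consecutive \emph{windows}, and each window into $L^3$ consecutive \emph{blocks} of $L^3$ rounds. The class $\cS^\star$ consists of the sequences in $\{1,2\}^T$ that are constant on every block and equal to $1$ outside a single window. Expert $3$ is spare.

Always selecting expert $1$ has regret at most $L^6$. No schedule improves on this by more than a constant factor.

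\begin{lemma}\label{lem:hard}
Both $\Sob(\cS^\star)$ and $\Rad(\cS^\star)$ are at least $L^6/8$.
\begin{proof}
Use the feedback of Example \ref{ex:reveal} and losses $l_t=(\omega_t,1-\omega_t,1)$. First let the $\omega_t$ be independent fair bits. Each query adds $1/2$ to the expected regret against expert $1$. We may therefore assume that fewer than $L^6/4$ queries are made in expectation. Some window then receives fewer than $L^3/4$ queries in expectation, and so the expected number of its blocks with no query is at least $3L^3/4$.

We change the losses in that window only. Draw a fair bit for each of its blocks. Compare the learner with the sequence that follows the expert favored by that bit in each block, and expert $1$ elsewhere.

Against a scheduled learner, repeat the bit throughout its block. The law of the query times is unchanged. In the window, the comparator has zero loss, while the learner has expected loss at least $1/2$ in every round not preceded by a query in its block. The regret is at least $3L^6/8$.

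Against an arbitrary learner, repeat the bit up to and including the first query of the block, and then return to independent bits. The law of the view is unchanged, and the learner has expected loss at least $1/2$ in every round. The comparator has loss zero while a bit is repeated and expected loss $1/2$ otherwise. The regret is again at least $3L^6/8$.
\end{proof}
\end{lemma}

We now design a better learner for oblivious adversaries. Divide each block into $L^2$ \emph{slots} of $L$ consecutive rounds. To \emph{test} slot $j$, select a uniform expert in one uniformly chosen round $t$ of the slot, and select expert $2$ in its other rounds. Record
\begin{align*}
y_j=\one_{t,1}l_{t,1}-\one_{t,2}l_{t,2}-\frac1{3L}\in[-2,1],
\end{align*}
where $\one_{t,m}$ indicates that $m$ was revealed. The learner keeps a number $u\in[1,L^4]$, initially $L^4$, which is carried from block to block. It begins each block idle and proceeds as follows.
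\begin{itemize}
\item At an idle slot, it starts a \emph{run} with probability $1/u$. Otherwise, it \emph{skips} the slot by selecting expert $1$ throughout.
\item A run tests consecutive slots, beginning with the current one. It stops when the sum of its records is negative, when this sum is at least $8L$, or when the block ends. It \emph{succeeds} if the sum is at least $8L$ and \emph{fails} otherwise.
\item After a failure, the learner sets $u\leftarrow\min(L^4,(1+1/L)u)$ and becomes idle.
\item After a success, it sets $u\leftarrow\max(1,u/2)$. It hands the rest of the block to a fresh copy of the framework, which competes with the constant sequences $1$ and $2$.
\end{itemize}
The copy uses $J=1$, $\pi_0\equiv(1,\ldots,1)$, $\pi_1S=S$, $\epsilon_t=1/L$ and $\eta_1=L^{-2}$. By Lemma \ref{lem:chain}, its regret is at most $(10+8\log2)L^2\leq16L^2$.

Fix the choices of an oblivious adversary. The \emph{gain} of a selection is the loss of expert $1$ minus the loss of that selection. Let $G_j$ be the total gain of expert $2$ in slot $j$. Let $X_b$ be its total gain in the part of block $b$ that is handed over, with $X_b=0$ if there is none.

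We may draw the randomness of all tests in advance, so that the $y_j$ are independent and defined for every slot. By \eqref{eq:rows},
\begin{align}
3L\,\E y_j=G_j-1.\label{eq:test}
\end{align}
Whether slot $j$ is skipped, tested or handed over is independent of $y_j$. We first show that the successes pay for the extra tests they cause.

\begin{lemma}\label{lem:gain}
The expected gain of the learner is at least $\sum_b\E X_b^+-12L^5$.
\begin{proof}
Let $n_+$ and $n_-$ count the successes and the failures. A failure with $u\leq L^4/2$ multiplies $u$ by $1+1/L\geq2^{1/L}$. Other failures do not decrease $u$, and a success at most halves it. Since $u$ never exceeds its initial value, there are at most $Ln_+$ failures of the first kind. There are $L^8$ slots, so at most $2L^4$ runs start with $u>L^4/2$ in expectation. Hence
\begin{align*}
\E n_-\leq L\,\E n_++2L^4.
\end{align*}

A test of slot $j$ gains at least $G_j-1$. By \eqref{eq:test}, the expected gain of all tests is at least $3L$ times the expected sum of their records. A successful run has sum at least $8L$, and a failed run has sum at least $-2$. The total expected gain is thus at least
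\begin{align*}
24L^2\,\E n_+-6L\,\E n_-+\sum_b\E X_b^+-16L^2\,\E n_+,
\end{align*}
and the bound on $\E n_-$ completes the proof.
\end{proof}
\end{lemma}

Next, we show that the learner cannot miss much gain within one window.

\begin{lemma}\label{lem:miss}
Every $S\in\cS^\star$ has gain at most $\sum_b\E X_b^++64L^5$.
\begin{proof}
Call a slot \emph{good} if a run started there would succeed. This depends only on the records. Let $m_b$ count the good slots skipped in block $b$.

Condition on all records. The decision at a good idle slot decreases $u$, in expectation, by
\[\frac1u\min\Big(\frac u2,u-1\Big)\geq\frac12\Big(1-\frac1u\Big),\]
and $1-1/u$ is the probability of skipping. The decision at any other idle slot increases $u$ by at most $1/L$ in expectation. A window has $L^5$ slots, and the net decrease of $u$ across it is at most $L^4$. Thus every window satisfies
\begin{align}
\sum_{b\text{ in the window}}\E m_b\leq4L^4.\label{eq:skips}
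\end{align}

Let $F_b$ be the set of slots of block $b$ that are not handed over. We claim that
\begin{align}
\sum_{j\in F_b}y_j\leq m_b+16L+2.\label{eq:ballot}
\end{align}
Remove the successful run, if there is one. Its sum is less than $8L+1$. What remains is an initial segment of the block, with partial sums $Y_0=0,Y_1,\ldots,Y_n$. A run that reaches a good slot arrives with a nonnegative sum and therefore succeeds. So every good slot of this segment was skipped.

For an integer $z$ with $1\leq z\leq Y_n-8L$, let $j-1$ be the last index with $Y_{j-1}<z$. All later partial sums exceed $Y_{j-1}$, and $Y_n-Y_{j-1}>8L$, so slot $j$ is good. Since $y_j\leq1$, we have $z\leq Y_j<z+1$, and different $z$ give different slots. Hence $Y_n\leq m_b+8L+1$, which proves \eqref{eq:ballot}.

By \eqref{eq:test} and \eqref{eq:ballot}, the gain of expert $2$ in block $b$ is at most
\[\E X_b^++3L(\E m_b+16L+2)+L^2.\]
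Sum over the at most $L^3$ blocks in which $S$ selects $2$. They lie in one window, so \eqref{eq:skips} bounds the terms other than $\E X_b^+$ by $61L^5+6L^4\leq64L^5$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:example}
The class $\cS^\star$ satisfies
\begin{align*}
\Rob(\cS^\star)=\Theta(T^{5/9}),\qquad\Sob(\cS^\star)=\Theta(T^{2/3}),
\end{align*}
and $\Rad(\cS^\star)=\Theta(T^{2/3})$. Hence, for $M=3$, Theorem \ref{thm:upper} is tight up to a constant factor.
\begin{proof}
The last two values lie in $[L^6/8,L^6]$ by Lemma \ref{lem:hard}. Lemmas \ref{lem:gain} and \ref{lem:miss} give $\Rob(\cS^\star)\leq76L^5$. Theorem \ref{thm:upper} and Lemma \ref{lem:hard} give $\Rob(\cS^\star)=\Omega(L^5)$.
\end{proof}
\end{theorem}

\begin{remark}
Since $\Rad\leq\Sad$, the two theorems also show that $R\mapsto R^{6/5}$ is the exact worst case gap between oblivious and adaptive adversaries, over classes with a spare expert.
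\end{remark}

\subsection{Expected Regret Against Adaptive Adversaries}
In Lemma \ref{lem:hard}, an adaptive adversary removes the advantage of adaptive exploration. We now show that this happens for every class. Define $\mathcal{C}(\cS)$ as the infimum of all $\rho>0$ for which some schedule satisfies
\begin{align}
\sum_t\epsilon_t\leq\rho,\qquad\log N(d_\eta,\rho)\leq\eta\rho\ \text{ for all }\eta>0.\label{eq:complexity}
\end{align}
The value $\rho=T$ is always feasible.

To bound $\mathcal{C}$, we use an adversary that favors a hidden sequence while the observations remain pure noise, like the informed trader of Kyle \cite{kyle}. We compare its gain with the information it leaks through a posterior variance, as in \cite{russo}. The difficulty is that the learner might query exactly when this variance is large. We therefore attack several copies of the learner at once. Their views are independent, so they can rarely all raise their query rates together.

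\begin{lemma}\label{lem:copies}
Let $\cS$ have a spare expert, and let a learner have regret at most $R$ against adaptive adversaries. Let $o_t$ be its probability of querying in round $t$ of the null environment, and put $k=\lceil8\log(2T)\rceil$. For $\theta>0$, define
\begin{align*}
\Delta_t=\min(1,\theta/o_t),\qquad d'_\theta(S,S')=\sum_{t:s_t\neq s'_t}\Delta_t.
\end{align*}
Then $\sum_to_t\leq2R$ and $\log N(d'_\theta,36R)\leq24k\theta R$.
\begin{proof}
The first claim is \eqref{eq:budget} with $\Delta=0$. For the second, describe the learner by the conditional law of its selection given its view. This law does not depend on the adversary.

Draw $S$ uniformly from a maximal $36R$-separated set for $d'_\theta$. Run $k$ copies of the learner with the feedback of Example \ref{ex:reveal}, processing the copies in order within each round. The \emph{history} consists of the views of all copies so far. Just before copy $i$ plays round $t$, let $\mu$ be the law of $s_t$ given the history, and let $o_{t,i}$ be the query probability of this copy given its own view. Set
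\begin{gather*}
\gamma_{t,i}=1-\sum_m\mu_m^2,\qquad\chi_{t,i}=\one\{o_{t,i}\leq4o_t\},\\
\delta_{t,i}=\Delta_t\chi_{t,i}.
\end{gather*}
Draw $\xi\in\{-1,1\}^{A_t}$ with density
\begin{align}
1+\frac{\delta_{t,i}}2\Big(\xi_{s_t}-\sum_m\mu_m\xi_m\Big)\label{eq:density}
\end{align}
with respect to the uniform law. This copy faces losses $(1-\xi_m)/2$ on $A_t$ and $1$ elsewhere.

Averaging \eqref{eq:density} over $s_t\sim\mu$ gives $1$, so $\xi$ is uniform given the history. Consequently, the $k$ views are independent, and each has the null law.

\emph{Regret.} Each copy faces a valid adaptive adversary, which simulates the other copies internally. The copy has expected loss at least $1/2$ in each round, while $S$ has expected loss $1/2-\E[\delta_{t,i}\gamma_{t,i}]/4$. Summing over the copies gives
\begin{align}
\sum_{t,i}\E[\delta_{t,i}\gamma_{t,i}]\leq4kR.\label{eq:gain}
\end{align}

\emph{Information.} Given the history, a selection is independent of $(S,\xi)$. The $\chi^2$ divergence of \eqref{eq:density} from the uniform law is $\delta_{t,i}^2\|e_{s_t}-\mu\|_2^2/4$, whose average is $\delta_{t,i}^2\gamma_{t,i}/4$. The step therefore reveals at most
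\[o_{t,i}\delta_{t,i}^2\gamma_{t,i}/4\leq\theta\delta_{t,i}\gamma_{t,i}\]
information about $S$. By \eqref{eq:gain}, the final history $H$ satisfies $I(S;H)\leq4k\theta R$.

\emph{Identification.} Let $\gamma_t=1-\sum_m\Pr(s_t=m|H)^2$. By concavity, $\E[\chi_{t,i}\gamma_t]\leq\E[\chi_{t,i}\gamma_{t,i}]$. For fixed $t$, the $\chi_{t,i}$ are independent, and each has mean at least $3/4$ by Markov's inequality. By Hoeffding's inequality, their sum is below $k/2$ with probability at most $e^{-k/8}\leq1/(2T)$. Thus
\begin{align*}
\sum_i\E[\chi_{t,i}\gamma_{t,i}]\geq\frac k2\Big(\E\gamma_t-\frac1{2T}\Big).
\end{align*}
Draw $S'$ from the law of $S$ given $H$, conditionally independently of $S$. By \eqref{eq:gain} and $R\geq1/2$,
\begin{align*}
\E d'_\theta(S,S')=\sum_t\Delta_t\E\gamma_t\leq8R+\tfrac12\leq9R.
\end{align*}
By separation, $S'=S$ with probability at least $3/4$. Proposition \ref{prop:fano} completes the proof.
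\end{proof}
\end{lemma}

\begin{theorem}\label{thm:adaptive}
There is a universal constant $c$ such that every class with a spare expert satisfies
\begin{align*}
\frac{\mathcal{C}(\cS)}{c(M\log2T)^{1/3}}\leq\Rad(\cS)\leq\Sad(\cS)\leq c\,\mathcal{C}(\cS)\log2T,
\end{align*}
and every competition class satisfies
\begin{align*}
\Sad(\cS)\leq c\,M^{1/3}(\log2T)^{4/3}\,\Rad(\cS).
\end{align*}
\begin{proof}
For the lower bound, take $R>\Rad(\cS)$ and apply Lemma \ref{lem:copies}. Put $a=(Mk)^{1/3}$ and $\epsilon_t=\min(1,ao_t)$. Then $\sum_t\epsilon_t\leq2aR$, and at most $2aR$ rounds have $ao_t>1$. Given $\eta$, let $\theta=M\eta/a^2$. Since $a\geq1$, we have $d_\eta\leq a\,d'_\theta+2aR$, and so
\begin{align*}
\log N(d_\eta,38aR)\leq24k\theta R=24a\eta R.
\end{align*}
Hence $\mathcal{C}(\cS)\leq38aR$.

For the upper bound, take a schedule and $\rho\leq T$ that satisfy \eqref{eq:complexity}. Let $J=\lceil\log_22T\rceil$ and $\eta_j=2^{j-1}/\rho$ for $0\leq j\leq J$. Let $\pi_j$ map to the nearest center of a minimal $d_{\eta_j}$-cover of radius $\rho$. The map $\pi_0$ is constant because $e^{1/2}<2$, and $d_{\eta_J}=d_H$ because $\eta_J\geq1$. Moreover, $\log n_j\leq\frac32\eta_j\rho$. Since $d_{\eta_j}\leq2d_{\eta_{j-1}}$, we also have $d_{\eta_j}(\pi_jS,\pi_{j-1}S)\leq3\rho$. Lemma \ref{lem:chain} gives $\Sad(\cS)\leq(3+21J)\rho$.

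The last statement follows by applying these bounds to $\cS'$ in Proposition \ref{prop:basic}.
\end{proof}
\end{theorem}

\begin{remark}
A class of complexity at most $W$ in the sense of \cite{source} has at most $e^W$ sequences. Let $\rho=(MWT^2)^{1/3}\leq T$ and $\epsilon_t=\rho/T$. One ball covers the class when $\eta\leq W/\rho$, and $\log|\cS|\leq\eta\rho$ otherwise. Thus $\mathcal{C}(\cS)\leq(MWT^2)^{1/3}$. For $\cS^\star$, this bound in terms of $W$ is at least of order $T^{7/9}$, the best schedule gives $T^{2/3}$, and the minimax regret against oblivious adversaries is of order $T^{5/9}$.
\end{remark}

\section{Conclusion}
We have compared scheduled and unrestricted exploration for every class of expert sequences under partial bandit feedback. Against oblivious adversaries, the worst case price of a schedule is exactly the passage from $R$ to $R^{6/5}$. Against adaptive adversaries, a schedule is optimal up to logarithmic factors in the horizon. Our learners assume a known horizon and loss range, and the general framework need not be computationally efficient. We have not shown that the powers of $M$, or the logarithmic factors in Theorem \ref{thm:adaptive}, are the best possible.

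\begin{thebibliography}{99}
\bibitem{piccolboni} A. Piccolboni and C. Schindelhauer, ``Discrete prediction games with arbitrary feedback and loss,'' in \emph{COLT}, 2001.
\bibitem{cls06} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Regret minimization under partial monitoring,'' \emph{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{bartok} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari, ``Partial monitoring: classification, regret bounds, and algorithms,'' \emph{Math. Oper. Res.}, vol. 39, 2014.
\bibitem{alon} N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, ``Online learning with feedback graphs: Beyond bandits,'' in \emph{COLT}, 2015.
\bibitem{cls05} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{castro} R. M. Castro, F. Hellstr\"om, and T. van Erven, ``Adaptive selective sampling for online prediction with experts,'' arXiv:2302.08397, 2023.
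\bibitem{source} K. Gokcesu and H. Gokcesu, ``Second order regret bounds against generalized expert sequences under partial bandit feedback,'' arXiv preprint, April 2022.
\bibitem{cl99} N. Cesa-Bianchi and G. Lugosi, ``On prediction of individual sequences,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{katz} J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson, ``Improved algorithms for agnostic pool-based active classification,'' arXiv:2105.06499, 2021.
\bibitem{maiti} A. Maiti, Y. Xu, and K. Jamieson, ``On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits,'' arXiv:2605.15663, 2026.
\bibitem{marinov} T. V. Marinov and J. Zimmert, ``The Pareto frontier of model selection for general contextual bandits,'' in \emph{NeurIPS}, 2021.
\bibitem{zhang} M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
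\bibitem{gaillard} P. Gaillard and S. Gerchinovitz, ``A chaining algorithm for online nonparametric regression,'' in \emph{COLT}, 2015.
\bibitem{cms07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol. 66, 2007.
\bibitem{cutkosky} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{COLT}, 2018.
\bibitem{kyle} A. S. Kyle, ``Continuous auctions and insider trading,'' \emph{Econometrica}, vol. 53, 1985.
\bibitem{russo} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\end{thebibliography}
\end{document}
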